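# Sharp asymptotics for relabeling very noisy data with two attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum number $R_N$ of label changes that make a random data set monotone. For $N$ uniform points in the unit square, with independent uniform labels from a fixed number $L$ of classes, we prove that
$$R_N=(1-1/L)N-\big(\kappa(L-1)\sqrt{2/L}+o(1)\big)\sqrt N(\log N)^{3/4}$$
in probability. The absolute constant $\kappa>0$ is characterized by a Gaussian variational problem. For two classes this gives a limiting constant in the up-right matching problem, whose order of magnitude was found in the 1980s. The result extends to continuous positive densities on the square, and to class probabilities that deviate from $1/L$ by a fixed bounded function times $N^{-1/2}(\log N)^{3/4}$. In this range we also describe the relabeled data. For uniform attributes and two classes separated by a smooth corner-to-corner boundary, we obtain the sharp noise level up to which relabeling recovers almost all true labels.

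## 1 Introduction

Data that ought to be monotone often fail to be so because their labels are noisy. Feelders, Velikova, and Daniels (2006) repair such data with as few label changes as possible, by solving a flow problem on the monotonicity violation graph. They count the changes experimentally, on uniform attributes with increasing amounts of label noise. The experiments raise two questions: how many labels does the optimal algorithm change, and how much noise can it remove?

We answer these questions for two attributes, at the noise level where the true labels are about to be lost. Put $\tau=\sqrt N(\log N)^{3/4}$. We prove the following.

1. For uniform points carrying independent fair signs, the largest sum of signs below a monotone boundary is $(\kappa+o(1))\tau$ (Theorem 1).
2. Suppose the attributes have a continuous positive density, and the class probabilities are $1/L+(\tau/N)q_y(\mathbf x)$ with fixed bounded $q_y$. Then a deterministic variational problem gives the number of label changes up to $o(\tau)$, and every minimum relabeling is close to one of its solutions (Theorem 2).
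3. For uniform attributes, two classes and a smooth true boundary joining opposite corners, recovery has a sharp threshold, determined by the curvature of that boundary (Corollary 2).

The first statement settles a question that is older than relabeling. With two classes the violation graph is bipartite, so $R_N$ is the size of a maximum matching in it. With fair random labels this is the *up-right matching* of Karp, Luby, and Marchetti-Spaccamela (1984), a basic tool in the average-case analysis of bin packing. It leaves $U_N=N-2R_N$ points unmatched, and it is known that
$$c\,\tau\le \mathbb E\,U_N\le C\,\tau \tag{1}$$
for positive constants $c,C$ and large $N$. The lower bound is due to Shor (1986). The upper bound is due to Leighton and Shor (1989) and to Rhee and Talagrand (1988); see also Coffman and Shor (1991). We show that $\mathbb E\,U_N/\tau$ converges. We know of no earlier proof of this.

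Refining a boundary through polygons of decreasing mesh is the method of those papers. Ding and Wirth (2023) found the same exponent $3/4$ in work on the random field Ising model. Closest to our result is that of Otto, Palmieri, and Wagner (2025). They prove that the optimal energy has a deterministic leading term in a linearized Gaussian model, where slopes have a quadratic cost and are otherwise unconstrained. Our quantity $a(m)$ below is a version of their model, although we do not use their theorem. The main work here is to pass from a quadratic cost to the hard constraint of monotonicity, and from Gaussian noise to data points, without losing a constant factor.

Section 2 fixes notation and lists the tools. Section 3 proves two matching bounds for the best monotone boundary, and Section 4 applies them to relabeling. Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $t=\log N$, so that $\tau=\sqrt N\,t^{3/4}$. "With high probability" means with probability tending to one. The input space is $Q=[0,1]^2$ with the product order, and $|P|$ is the area of a set $P$. We use the coordinates
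$$u=(1+x_1-x_2)/2,\qquad v=(x_1+x_2-1)/2 .$$
Then $Q=\{|v|\le w(u)\}$ with $w(u)=\min(u,1-u)$, and $d\mathbf x=2\,du\,dv$. Moreover, $\mathbf x\le\mathbf x'$ if and only if $v'-v\ge|u'-u|$.

A *boundary* is a 1-Lipschitz function $h$ on $[0,1]$ with $h(0)=h(1)=0$. The set $\Lambda$ of boundaries is compact in the supremum norm. Each $S_h=\{\mathbf x\in Q: v\le h(u)\}$ is a downset. Conversely, every downset $S$ of a finite set of interior points is cut out by a boundary, namely
$$h(u)=\max\Big\{-w(u),\ \max_{i\in S}\big(v_i-|u-u_i|\big)\Big\}.$$
A *classifier* $f$ is a tuple of boundaries $h_1\le\dots\le h_{L-1}$. It assigns to $\mathbf x$ the least $y$ with $\mathbf x\in S_{h_y}$, and assigns $L$ if there is none. The monotone relabelings of the data are exactly the restrictions of classifiers.

Next we define the constant. Let $H_m$ be the space of continuous functions on $[0,1]$ that vanish at both ends and are affine between the nodes $i/m$. Let $Z(k)$ be the signed integral of planar white noise over the region between the $u$-axis and the graph of $k$. Thus $Z$ is a centered Gaussian process with $Z(0)=0$ and $\mathbb E(Z(k)-Z(\tilde k))^2=2\|k-\tilde k\|_1$. Put
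$$D(k)=\frac12\int_0^1 k'(u)^2du,\qquad a(m)=\mathbb E\sup_{k\in H_m}\big(Z(k)-D(k)\big),$$
$$\alpha=\limsup_{m\to\infty}\frac{a(m)}{\log m},\qquad \kappa=\Big(\frac{2\alpha}{3}\Big)^{3/4}.$$
We shall see that $0<\alpha<\infty$ and that the upper limit is a limit.

Note that $D(k)\ge2\|k\|_\infty^2$. The processes $Z(rk)$ and $\sqrt r\,Z(k)$ have the same law for $r>0$. Hence, for $\nu>0$ and $\mathcal K\subseteq H_m$,
$$\mathbb E\sup_{k\in\nu^{-2/3}\mathcal K}\big(Z(k)-\nu D(k)\big)=\nu^{-1/3}\,\mathbb E\sup_{k\in\mathcal K}\big(Z(k)-D(k)\big). \tag{2}$$

We use Dudley's entropy bound and the bounded differences inequality (see Boucheron, Lugosi, and Massart 2013), together with four further facts. In the first three, the $\xi_i$ are independent and centered, with $|\xi_i|\le B$.

**(F1)** The expected maximum of $K$ signed sums, each of at most $n$ of the $\xi_i$, is at most $B\sqrt{2n\log K}$. This follows from Hoeffding's lemma.

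**(F2)** A sum of the $\xi_i$ can be coupled with a centered Gaussian of the same variance so that their expected distance is $O(B)$ (see Goldstein 2010).

**(F3)** For finitely many linear forms $V_k=\langle b_k,\xi\rangle$, real numbers $c_k$, and $s>0$,
$$\mathbb E\,e^{s\max_k(V_k-c_k-4B^2s|b_k|^2)}\cdot\mathbb E\,e^{-s\max_k(V_k-c_k)}\le1 .$$
Indeed, Maurey (1991) proves $\mathbb Ee^{\hat G}\,\mathbb Ee^{-G}\le1$ for every convex function $G$ of independent variables with ranges of length at most one, where $\hat G(z)=\inf_{z'}(G(z')+|z-z'|^2/4)$. Apply this to $s\max_k(V_k-c_k)$ as a function of $\xi/(2B)$.

**(F4)** With probability at least $1-1/N$, a sample of $N$ uniform points is *regular*: every triangle $T\subseteq Q$ contains $n_T$ points, where $|\sqrt{n_T}-\sqrt{N|T|}|\le C\sqrt t$ and $C$ is absolute. This follows from the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet, and Lugosi 2005, Section 5).

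Suppose that two functions $g,\tilde g$ differ only on $n$ intervals, on each of which both are affine. The part of $Q$ between their graphs consists of $O(n)$ triangles. In a regular sample it therefore contains at most
$$4N\|g-\tilde g\|_1+O(nt) \tag{3}$$
points.

## 3 Two matching bounds for the best boundary

**Theorem 1.** *The limit $\alpha=\lim a(m)/\log m$ exists and lies in $(0,\infty)$. Fix $B\ge1$. Let $(\mathbf x^i,\xi_i)$, $i=1,\dots,N$, be independent pairs with a common law, which may depend on $N$. Assume that $\mathbf x^i$ is uniform on $Q$ and that*
$$|\xi_i|\le B,\qquad \mathbb E(\xi_i\mid\mathbf x^i)=0,\qquad |\mathrm{Var}(\xi_i\mid \mathbf x^i)-1|\le Bt/\sqrt N .$$
*Put $W(h)=\sum_{i:\,v_i\le h(u_i)}\xi_i$ and $M_N=\max_{h\in\Lambda}W(h)$. Then $\mathbb EM_N/\tau\to\kappa$, and $M_N/\tau\to\kappa$ in probability, uniformly over such laws.*

The idea is to refine a boundary in stages, dividing each interval into $m$ parts. A refinement gains noise, but it decreases $\int\varphi(h')$, where $\varphi(p)=\sqrt{1-p^2}$. We charge a price $\mu$ for this decrease. Near slope $p$ the charge is approximately $\mu|\varphi''(p)|D$. Since $|\varphi''|=\varphi^{-3}$, equation (2) predicts a net gain of $a(m)\mu^{-1/3}\varphi(p)$. This is again a multiple of $\varphi$, so the gains telescope if the price falls by $a(m)\mu^{-1/3}$ per stage.

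The slopes at successive stages form a bounded martingale. A closely related control problem for continuous martingales was solved by Backhoff-Veraguas and Zhang (2024).

Since $0\le M_N\le BN$, irregular samples contribute $O(1)$ to $\mathbb EM_N$. In Sections 3.1–3.3 we therefore condition on a regular sample, and expectations involving the data are over the $\xi_i$. We may also assume that no data point lies on any of the finitely many non-random lines used below. Fix $\varepsilon\in(0,1/10)$.

### 3.1 Refining one interval

Let $\mathcal G_m\subset H_m$ consist of the functions with node values in $m^{-8}\mathbb Z\cap[-m^2,m^2]$.

**Lemma 1.** *For all large $m$, $a(m)$ is finite and $\mathbb E\max_{k\in\mathcal G_m}(Z(k)-D(k))\ge a(m)-1$.*

*Proof.* The space $H_m$ has dimension $m-1$, and the increments of $Z$ have variance at most $2\|k-\tilde k\|_\infty$. By Dudley's bound, $X_r=\sup_{\|k\|_\infty\le2r}|Z(k)|$ satisfies $\mathbb EX_r^2=O(mr)$. The functions with $r<\|k\|_\infty\le2r$ thus contribute at most
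$$\mathbb E(X_r-2r^2)_+\le \mathbb EX_r^2/(8r^2)=O(m/r).$$
Summing over $r=2^im^2$, $i\ge0$, shows that the restriction $\|k\|_\infty\le m^2$ costs $O(1/m)$.

Within this ball, rounding the node values changes $D$ by $O(m^{-4})$. By Dudley's bound again, the expected largest change in $Z$ is $O(m^{-7/2}\sqrt{\log m})$. ∎

Let $I=[u_0,u_0+\ell]\subseteq[0,1]$, and let $g\in\Lambda$ be affine on $I$. For $k\in H_m$, define $k^I(u)=\ell\,k((u-u_0)/\ell)$ on $I$ and $k^I=0$ elsewhere. For a finite *menu* $\mathcal K\subset H_m$ put
$$V_I(k)=\frac{W(g+k^I)-W(g)}{\ell\sqrt N},\qquad Y_I(\nu)=\max_{k\in\mathcal K}\big(V_I(k)-\nu D(k)\big).$$

**Lemma 2.** *There is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $B$, such that the following holds for large $N$. Suppose that $\ell\ge e^{\sqrt t}/\sqrt N$, that $m\le t$, and that the functions in $\mathcal K$ use at most $t^3$ node values in total. Let $1\le\mu\le t$, $\nu\ge\mu/4$ and $s=\mu^{1/3}/\varepsilon$.*

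*(a) We have $\log\mathbb Ee^{sY_I(\nu)}\le s\,(1+\varepsilon)^{1/3}\nu^{-1/3}a(m)+C_\varepsilon$.*

*(b) Suppose also that $m$ is as in Lemma 1, that $\mathcal K=((1+\varepsilon)\nu)^{-2/3}\mathcal G_m$, and that $g+k^I\in\Lambda$ for all $k\in\mathcal K$. Then*
$$\log\mathbb Ee^{-sY_I(\nu)}\le-s\,(1+\varepsilon)^{-1/3}\nu^{-1/3}(a(m)-1)+C_\varepsilon .$$

*Proof.* Put $\omega=e^{-\sqrt t/2}$. We first compare means.

Over $I$, the graphs of $g$ and of all $g+k^I$ lie on $t^{O(1)}$ lines. Add the lines $u=\text{const}$ through the nodes, and triangulate the resulting subdivision of $Q$ into $t^{O(1)}$ triangles. By (F2), (F4) and the variance assumption, the sum of the $\xi_i$ in a triangle $T$ can be coupled with a Gaussian of variance $N|T|$, at expected distance $O(t)$. Do this independently for all triangles. After division by $\ell\sqrt N$, the total expected error is at most $\omega$.

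The resulting Gaussian process is a copy of $(Z(k))_{k\in\mathcal K}$ with the noise outside $Q$ deleted. By Jensen's inequality, the deletion cannot increase the expected maximum. In case (b) nothing is deleted. So (2) gives
$$\mathbb EY_I(\nu')\le\nu'^{-1/3}a(m)+\omega\quad\text{for all }\nu'>0, \tag{4}$$
and in case (b), by Lemma 1,
$$\mathbb EY_I((1+\varepsilon)\nu)\ge((1+\varepsilon)\nu)^{-1/3}(a(m)-1)-\omega. \tag{5}$$

Now write $V_I(k)=\langle b_k,\xi\rangle$. By (3),
$$|b_k|^2\le4\|k\|_1+\omega\le3\sqrt{D(k)}+\omega .$$
For $\nu'\ge\mu/8$, the inequality of arithmetic and geometric means gives
$$4B^2s^2|b_k|^2\le s\varepsilon\nu'D(k)+\frac{36B^4s^3}{\varepsilon\nu'}+4B^2s^2\omega\le s\varepsilon\nu'D(k)+C',$$
where $C'=288B^4\varepsilon^{-4}+1$. Hence (F3) yields
$$\mathbb Ee^{sY_I((1+\varepsilon)\nu')}\cdot\mathbb Ee^{-sY_I(\nu')}\le e^{C'} .$$

For (a), take $\nu'=\nu/(1+\varepsilon)$, apply Jensen's inequality to the second factor, and use (4). For (b), take $\nu'=\nu$, apply it to the first factor, and use (5). Since $s\omega\le1$, we may take $C_\varepsilon=C'+1$. ∎

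The boundary to be refined will depend on the noise. Because $C_\varepsilon$ does not depend on $m$, a union bound is enough to deal with this. The intervals of *level* $j$ are the $m^j$ equal parts of $[0,1]$.

**Lemma 3.** *Let $\mathcal P$ be a non-random family with $\log|\mathcal P|\le21m^j\log m$. For each $g\in\mathcal P$ and each interval $I$ of level $j$, let $T_I(g)$ depend only on the $\xi_i$ with $u_i\in I$. Suppose that $\log\mathbb Ee^{sT_I(g)}\le\log m$ for all $g$ and $I$, where $s>0$. Then*
$$E_j=\max_{g\in\mathcal P}\ m^{-j}\sum_IT_I(g)\quad\text{satisfies}\quad\mathbb EE_j\le\frac{22\log m}{s}.$$

*Proof.* By Jensen's inequality and independence,
$$\exp(sm^j\,\mathbb EE_j)\le\sum_{g}\prod_I\mathbb Ee^{sT_I(g)}\le\exp(22m^j\log m).\qquad∎$$

Both bounds use the same schedule of prices. Let $J$ be the largest integer with $m^J\le\sqrt N e^{-\sqrt t}$. For $m\le t$ we have $(1-o(1))t/2\le J\log m\le t/2$. Given $0<A=O(\log m)$, put
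$$\mu_j=\Big(\varepsilon t+\tfrac43A(J-j)\Big)^{3/4},\qquad j=0,\dots,J .$$
All $\mu_j$ are of order $t^{3/4}$. By the mean value theorem, uniformly in $j$,
$$(1-o(1))A\mu_{j+1}^{-1/3}\le\mu_j-\mu_{j+1}\le A\mu_{j+1}^{-1/3}. \tag{6}$$
At level $j<J$ we use $\mu=\mu_{j+1}$ and $s=\mu^{1/3}/\varepsilon$. If Lemma 3 applies at every level, then
$$\sum_{j<J}\mathbb EE_j\le22\,J\log m\cdot\varepsilon(\varepsilon t)^{-1/4}\le11(\varepsilon t)^{3/4}. \tag{7}$$

### 3.2 The lower bound

**Proposition 1.** *We have $\liminf\mathbb EM_N/\tau\ge(2\alpha/3)^{3/4}$, also if $\alpha=\infty$.*

*Proof.* We may assume $\alpha>0$. Fix $m\ge3$ as in Lemma 1, with $\log m\ge C_\varepsilon$ and $a(m)>1$. Put
$$\varphi(p)=\sqrt{1-p^2},\qquad A=(1+\varepsilon)^{-2/3}(a(m)-1).$$

Starting from $g_0=0$, we construct boundaries $g_j$ that are affine on the intervals of level $j$, with slopes in $(-1,1)$. If $g_j$ has slope $p$ on $I$, set
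$$\nu_I=(1+\varepsilon)\mu\,\varphi(p)^{-3},\qquad \mathcal K=((1+\varepsilon)\nu_I)^{-2/3}\mathcal G_m .$$
Let $k_I\in\mathcal K$ attain $Y_I(\nu_I)$, and put $g_{j+1}=g_j+\sum_I(k_I)^I$.

Every $k\in\mathcal K$ satisfies
$$|k'|\le2m^3\mu^{-2/3}(1-p^2)=o(1)\,(1-p^2).$$
So the slopes $p+k'$ remain in $(-1,1)$. Also, $|\varphi''|=\varphi^{-3}$ changes by a factor $1+o(1)$ between $p$ and $p+k'$, uniformly in $p$. Since $\int k_I'=0$, Taylor's theorem gives, for large $N$,
$$\mu\Big(\varphi(p)-\int_0^1\varphi(p+k_I')\Big)\le\nu_ID(k_I). \tag{8}$$

The possible outcomes for $g_j$ form a non-random family of size at most
$$|\mathcal G_m|^{1+m+\dots+m^{j-1}}\le(3m^{10})^{m^j}.$$
For each member $g$, define $T_I(g)=A\mu^{-1/3}\varphi(p)-Y_I(\nu_I)$. By Lemma 2(b), $\log\mathbb Ee^{sT_I(g)}\le C_\varepsilon$, so Lemma 3 applies.

Write $\Phi_j=\int_0^1\varphi(g_j')$. Using $V_I(k_I)=Y_I(\nu_I)+\nu_ID(k_I)$, then (8), and then (6), we get
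$$\begin{aligned}\frac{W(g_{j+1})-W(g_j)}{\sqrt N}&\ge\mu_{j+1}(\Phi_j-\Phi_{j+1})+A\mu_{j+1}^{-1/3}\Phi_j-E_j\\&\ge\mu_j\Phi_j-\mu_{j+1}\Phi_{j+1}-E_j .\end{aligned}$$
Sum over $j$. As $\Phi_0=1$, $\Phi_J\le1$ and $\mathbb EW(0)=0$, inequality (7) gives $\mathbb EM_N/\sqrt N\ge\mu_0-12(\varepsilon t)^{3/4}$. Therefore
$$\liminf\frac{\mathbb EM_N}{\tau}\ge\Big(\frac{2A}{3\log m}\Big)^{3/4}-12\varepsilon^{3/4}.$$
Let $m\to\infty$ along a sequence with $a(m)/\log m\to\alpha$, and then let $\varepsilon\to0$. ∎

### 3.3 The upper bound

For the upper bound we let $m$ grow with $N$. This allows us to count all boundaries, however irregular, within the budget of Lemma 3.

**Proposition 2.** *Let $\gamma>0$ and $m=\lfloor t^{1/10}\rfloor$. Along any sequence $N\to\infty$ on which $a(m)\le\gamma\log m$, we have $\limsup\mathbb EM_N/\tau\le(2\gamma/3)^{3/4}$.*

*Proof.* Implied constants may depend on $\varepsilon,\gamma,B$, but not on $h$ or $j$. This time put
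$$\varphi(p)=\sqrt{(1+\varepsilon)^2-p^2},\qquad A=(1+\varepsilon)\gamma\log m .$$
On $[-1,1]$ the function $\varphi$ is smooth and positive, and $-\varphi''=(1+\varepsilon)^2\varphi^{-3}\ge1/2$.

*Discretization.* Let $h\in\Lambda$. Let $h_j$ be its linear interpolant at the nodes of level $j$, and put $\Phi_j=\int\varphi(h_j')$. On an interval $I$ of level $j$, let $p_I$ be the slope of $h_j$, and write $h_{j+1}-h_j=(k_I)^I$. Then $k_I\in H_m$, $|k_I'|\le2$ and $\|k_I\|_\infty\le1$.

Round the node values of $h_j$ down to multiples of $m^{-j-20}$. This gives a boundary $g_j$ with slopes $\tilde p_I=p_I+O(m^{-20})$. It belongs to a non-random family of size at most $(2m^{20}+1)^{m^j}$.

Round the node values of $k_I$ down to multiples of $m^{-20}$. The result $\tilde k_I$ satisfies $|D(\tilde k_I)-D(k_I)|=O(m^{-19})$. As the menu $\mathcal K$ we take all functions in $H_m$ with node values in $m^{-20}\mathbb Z\cap[-1,1]$.

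*One level.* Put
$$\delta_I=\varphi(p_I)-\int_0^1\varphi(p_I+k_I'),\qquad \nu_I=(1+\varepsilon)\mu\,\varphi(\tilde p_I)^{-3}.$$
Then $\Phi_j-\Phi_{j+1}=m^{-j}\sum_I\delta_I$, and $\mu/4\le\nu_I=O(t^{3/4})$. Since $\int k_I'=0$, Taylor's theorem bounds $\delta_I$ from below in two cases.

- If $D(k_I)\le m^{-2}$, then $|k_I'|\le\sqrt{2/m}\to0$. Hence $\mu\delta_I\ge\nu_ID(k_I)$ for large $N$.
- If $D(k_I)>m^{-2}$, then $\mu\delta_I\ge\mu D(k_I)/2\ge\mu D(k_I)/4+\mu/(4m^2)$.

In both cases
$$V_I(\tilde k_I)\le\mu\delta_I+a(m)\mu^{-1/3}\varphi(p_I)+T_I(g_j)+O(1/t), \tag{9}$$
where $V_I$ and $Y_I$ are taken around $g_j$, and
$$T_I(g_j)=\max\Big\{Y_I(\nu_I),\ Y_I(\mu/4)-\frac{\mu}{4m^2}\Big\}-a(m)\mu^{-1/3}\varphi(\tilde p_I).$$
This variable depends on $h$ only through $g_j$.

Apply Lemma 2(a) to both terms in the maximum. For the first term, $(1+\varepsilon)^{1/3}\nu_I^{-1/3}=\mu^{-1/3}\varphi(\tilde p_I)$. For the second, $\mu/(4m^2)\to\infty$ while $a(m)\mu^{-1/3}\to0$. Thus, for each fixed $g$ in the family and large $N$,
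$$\log\mathbb Ee^{sT_I(g)}\le C_\varepsilon+\log2\le\log m,$$
so Lemma 3 applies.

Let $\hat g_{j+1}=g_j+\sum_I(\tilde k_I)^I$. By (6), $a(m)\mu_{j+1}^{-1/3}\le\mu_j-\mu_{j+1}$ for large $N$. Averaging (9) over $I$ therefore gives
$$\frac{W(\hat g_{j+1})-W(g_j)}{\sqrt N}\le\mu_j\Phi_j-\mu_{j+1}\Phi_{j+1}+E_j+O(1/t) \tag{10}$$
for all $h$ simultaneously.

*Rounding errors.* As $h$ varies, there are $\exp(O(m^{j+1}\log m))$ pairs $(\hat g_{j+1},g_{j+1})$. The members of a pair are at distance $O(m^{-j-20})$. By (3) and the choice of $J$, there are $O(Nm^{-j-20})$ points between them. By (F1),
$$\mathbb E\max_h\big(W(g_{j+1})-W(\hat g_{j+1})\big)=O\big(\sqrt{Nm^{-19}\log m}\,\big).$$
The sum over $j<J$ is $o(\tau)$.

*The finest scales.* Let $n$ run through $m^J,2m^J,4m^J,\dots$, up to the last value not exceeding $\sqrt{N/t}$. There are $O(\sqrt t)$ such values. Let $h^{[n]}$ be the interpolant of $h$ at the nodes $i/n$, with node values rounded down to multiples of $1/n$. It is within $2/n$ of $h$, and there are at most $3^n$ such functions.

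By (3), there are $O(N/n)$ points between $h^{[n]}$ and $h^{[2n]}$. By (F1), each doubling therefore adds $O(\sqrt N)$ to the expected maximum. In the same way, the step from $g_J$ to $h^{[m^J]}$ adds $O(\sqrt{N\log m})$. For the last $n$, the band between $h^{[n]}-2/n$ and $h^{[n]}+2/n$ contains $O(\sqrt{Nt})$ points. Altogether,
$$\mathbb E\max_h\big(W(h)-W(g_J)\big)=O(\sqrt{Nt})=o(\tau).$$

*Conclusion.* Sum (10) over $j$, and use $g_0=0$, $\Phi_0=1+\varepsilon$, $\Phi_J\ge0$ and (7). We obtain
$$\limsup\frac{\mathbb EM_N}{\tau}\le(1+\varepsilon)\Big(\varepsilon+\tfrac23(1+\varepsilon)\gamma\Big)^{3/4}+11\varepsilon^{3/4}.$$
Now let $\varepsilon\to0$. ∎

### 3.4 Proof of Theorem 1

First take two classes with fair labels, and let $\xi_i=1$ for class 1 and $\xi_i=-1$ for class 2. Then $N-R_N$ equals $M_N$ plus the number of points in class 2. Hence $\mathbb EU_N=2\,\mathbb EM_N$, and Proposition 1 together with the upper bound in (1) shows that $\alpha<\infty$.

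Proposition 2 now applies to the full sequence, for every $\gamma>\alpha$. With Proposition 1 it gives $\mathbb EM_N/\tau\to\kappa$ for every admissible sequence of laws, and hence uniformly. The lower bound in (1) shows that $\alpha>0$.

Suppose that $a(m)\le\gamma\log m$ for infinitely many $m$, with $0<\gamma<\alpha$. Every large $m$ equals $\lfloor(\log N)^{1/10}\rfloor$ for some $N$, so the two propositions would contradict each other. Therefore $a(m)/\log m\to\alpha$.

Finally, changing one pair $(\mathbf x^i,\xi_i)$ changes $M_N$ by at most $2B$. By bounded differences, $M_N-\mathbb EM_N$ is $O(\sqrt N)$ in probability. ∎

## 4 Relabeling noisy data

### 4.1 The number of changes and the relabeled data

Fix $L\ge2$, a continuous positive density $\rho$ on $Q$, and bounded measurable functions $q_1,\dots,q_L$ with sum zero. The data are $N$ independent observations, in which $\mathbf X$ has density $\rho$ and
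$$\Pr(Y=y\mid\mathbf X=\mathbf x)=\frac1L+\frac\tau N\,q_y(\mathbf x). \tag{11}$$
For a boundary $h$, let $\rho_h(u)$ be the value of $\rho$ at the point with coordinates $(u,h(u))$, and put
$$\Gamma(h)=\int_0^1\sqrt{\rho_h(u)\,(1-h'(u)^2)}\,du .$$
This is $\int\sqrt{\rho\,|dx_1dx_2|}$ along the boundary. The same functional governs longest monotone subsequences (Deuschel and Zeitouni 1995). For a classifier $f=(h_1,\dots,h_{L-1})$ define
$$F(f)=\int_Qq_{f(\mathbf x)}(\mathbf x)\rho(\mathbf x)\,d\mathbf x+\kappa\sqrt{2/L}\ \sum_{y=1}^{L-1}\Gamma(h_y).$$

**Theorem 2.** *In the model (11), $F$ attains its maximum $F^*$, and*
$$\frac{(1-1/L)N-R_N}{\tau}\to F^*\quad\text{in probability}.$$
*For every $\delta>0$, with high probability, every minimum relabeling agrees with some maximizer of $F$ on all but $\delta N$ data points.*

To prove this we localize Theorem 1. Fix $y<L$, and let $\xi_i$ be $\mathbf 1[y^i=y]-\mathbf 1[y^i=y+1]$, centered given $\mathbf x^i$ and divided by $\sqrt{2/L}$. These variables are bounded and have conditional variance $1+O(\tau/N)$. Let $W_y$ be the corresponding process $W$.

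For an axis-parallel rectangle $P\subseteq Q$, let $M(P)$ be the largest sum of the $\xi_i$ over a downset of $P$. Let $\rho^-(P)$ and $\rho^+(P)$ be the minimum and maximum of $\rho$ on $P$.

**Lemma 4.** *If $P$ is fixed and $\rho^+(P)|P|\le1$, then, in probability,*
$$\kappa\sqrt{\rho^-(P)|P|}-o(1)\le M(P)/\tau\le\kappa\sqrt{\rho^+(P)|P|}+o(1).$$

*Proof.* We may assume $|P|>0$. Deleting points by a rule that uses only positions and independent coins cannot increase $\mathbb EM(P)$, by Jensen's inequality.

Keeping a point $\mathbf x\in P$ with probability $\rho^-(P)/\rho(\mathbf x)$ leaves a uniform sample of $P$, whose size is binomial with mean $N\rho^-(P)|P|$. In the same way, the data in $P$ can be obtained by deletion from a uniform sample whose size is binomial with mean $N\rho^+(P)|P|$.

Rescale $P$ to $Q$ and apply Theorem 1 to both samples, conditionally on their sizes. This proves the bounds for $\mathbb EM(P)$. The bounded differences inequality completes the proof. ∎

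**Lemma 5.** *The functional $\Gamma$ is upper semicontinuous. Moreover, for every $h\in\Lambda$ and $\delta>0$:*

*(a) There is $r>0$ such that, with high probability, $W_y(g)\le(\kappa\Gamma(h)+\delta)\tau$ for all $g\in\Lambda$ with $\|g-h\|_\infty\le r$.*

*(b) With high probability, some $g\in\Lambda$ with $|g-h|\le\delta w$ satisfies $W_y(g)\ge(\kappa\Gamma(h)-\delta)\tau$.*

*Proof.* Let $P_i$ be the axis-parallel rectangle whose opposite corners are the points of the graph of $h$ at $u=(i-1)/n$ and $u=i/n$. These rectangles cover the graph and have disjoint interiors. If $p_i$ is the slope of the corresponding chord, then $|P_i|=(1-p_i^2)/n^2$. Put
$$\Gamma_n^\pm(h)=\sum_i\sqrt{\rho^\pm(P_i)|P_i|}.$$
The chord slopes converge to $h'$ in $L^1$, so $\Gamma_n^\pm(h)\to\Gamma(h)$. By Jensen's inequality, $\Gamma\le\Gamma_n^+$. Thus $\Gamma$ is the infimum of the continuous functionals $\Gamma_n^+$, and is upper semicontinuous.

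Below we use that the sum of the $\xi_i$ over any fixed set is $O(\sqrt N)$ in probability.

(a) Fix a large $n$. Enlarge each $P_i$ by $r$ on all sides, within $Q$. If $\|g-h\|_\infty\le r$, then $S_g$ and $S_h$ coincide outside the enlarged rectangles. The union of the enlarged rectangles consists of the $P_i$ and of $O(n^2)$ further rectangles, the latter of total area $O(nr)$. By Lemma 4 and the Cauchy–Schwarz inequality, all these $g$ satisfy
$$W_y(g)/\tau\le\kappa\Gamma_n^+(h)+O(\sqrt{n^3r})+o(1).$$
It remains to choose $r$ small.

(b) Fix a small $\eta>0$, and then a large $n\ge1/(\delta\eta)$. In each $P_i$ whose interval lies in $[\eta,1-\eta]$, replace $h$ by a boundary between the same corners that attains $M(P_i)$. The result $g$ differs from $h$ by at most $1/n$, and only on $[\eta,1-\eta]$. Hence $|g-h|\le\delta w$. By Lemma 4,
$$W_y(g)/\tau\ge\kappa\Gamma_n^-(h)-O(\eta+1/n)-o(1).\qquad∎$$

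*Proof of Theorem 2.* Let $n(f)$ be the number of observations with $y^i=f(\mathbf x^i)$, so that $N-R_N=\max_fn(f)$. We have the telescoping identity
$$\mathbf 1[y^i=f(\mathbf x^i)]=\mathbf 1[y^i=L]+\sum_{y<L}\mathbf 1[\mathbf x^i\in S_{h_y}]\big(\mathbf 1[y^i=y]-\mathbf 1[y^i=y+1]\big).$$

The set $\Lambda$ is compact, and a band of width $r$ around a boundary has probability $O(r)$. So the law of large numbers holds uniformly over classifiers. This applies both to the average of $q_{f(\mathbf x^i)}(\mathbf x^i)$ and to the fraction of points on which two classifiers differ. Centering the identity and summing over $i$ gives, in probability and uniformly in $f$,
$$\frac{n(f)-N/L}{\tau}=\int_Qq_{f(\mathbf x)}(\mathbf x)\rho(\mathbf x)\,d\mathbf x+\sqrt{2/L}\sum_{y<L}\frac{W_y(h_y)}{\tau}+o(1). \tag{12}$$
The integral is continuous in $f$. Hence $F$ is upper semicontinuous and attains its maximum.

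Let $\mathcal C$ be a nonempty closed set of classifiers. Cover it by finitely many small neighborhoods given by Lemma 5(a). Then (12) shows that, in probability,
$$\max_{f\in\mathcal C}\frac{n(f)-N/L}{\tau}\le\max_{\mathcal C}F+o(1). \tag{13}$$

For the reverse inequality, take a maximizer $(h_y)$ of $F$. Separate its boundaries by putting $h_y^\eta=(1-\eta)h_y+\eta(y/L)w$. By dominated convergence, the value of $F$ at this classifier tends to $F^*$ as $\eta\to0$. Moreover, $h_{y+1}^\eta-h_y^\eta\ge(\eta/L)w$.

Apply Lemma 5(b) to each $h_y^\eta$, with $\delta=\eta/(2L)$. The resulting boundaries are still ordered, so they form a classifier. Insert it in (12) and let $\eta\to0$. Together with (13), this proves the first claim.

For the second claim, let $\mathcal C$ consist of the classifiers at distance at least $r$ from every maximizer. If $\mathcal C$ is nonempty, then $\max_{\mathcal C}F<F^*$. By (13), with high probability no member of $\mathcal C$ gives a minimum relabeling. For small $r$, with high probability, any two classifiers within distance $r$ differ on at most $\delta N$ data points. ∎

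### 4.2 Pure noise and the threshold for recovery

We now take uniform attributes, as in the artificial data of Feelders, Velikova, and Daniels (2006).

**Corollary 1.** *Let the points be uniform on $Q$, and let the labels be independent and uniform on a fixed number $L$ of classes. Then, in probability,*
$$R_N=(1-1/L)N-\big(\kappa(L-1)\sqrt{2/L}+o(1)\big)\tau .$$
*Apart from $o(N)$ points, every minimum relabeling assigns class 1 where $x_1+x_2<1$ and class $L$ where $x_1+x_2>1$. For up-right matching, $\mathbb EU_N/\tau\to2\kappa$, and $U_N/\tau\to2\kappa$ in probability.*

*Proof.* Here $q=0$, and $\Gamma(h)\le1$ with equality only for $h=0$. Apply Theorem 2. The statement about $\mathbb EU_N$ follows from Section 3.4. ∎

So minimum relabeling of pure noise produces a definite pattern. The intermediate classes almost disappear, and the extreme classes are separated by a straight line.

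**Corollary 2.** *Let the points be uniform on $Q$, and let $L=2$. Let the true class be 1 below the curve $x_2=b(x_1)$ and 2 above it, where $b\in C^2[0,1]$, $b(0)=1$, $b(1)=0$ and $b'<0$ on $[0,1]$. Flip each label independently with probability*
$$\frac12-\frac\lambda2\,\frac{(\log N)^{3/4}}{\sqrt N},$$
*where $\lambda\ge0$ is fixed, and put*
$$\lambda^*=\frac\kappa4\max_{0\le x\le1}\frac{|b''(x)|}{|b'(x)|^{3/2}} .$$
*If $\lambda\ge\lambda^*$, then every minimum relabeling gives the true class to all but $o(N)$ points, in probability. If $\lambda<\lambda^*$, there is $c>0$ such that, with high probability, every minimum relabeling gives a wrong class to at least $cN$ points.*

*Proof.* Let $h_*$ be the true boundary. It is twice continuously differentiable, with $|h_*'|<1$. From $b'=(h_*'-1)/(h_*'+1)$ and $dx_1=(1+h_*')du$ we find
$$K:=\frac{h_*''}{(1-h_*'^2)^{3/2}}=\frac{b''}{2|b'|^{3/2}} .$$
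Hence $2\lambda^*=\kappa\max|K|$.

The data follow (11), with $q_y=\lambda/2$ for the true class and $q_y=-\lambda/2$ for the other. Therefore
$$F(h_*+\psi)=\lambda/2-2\lambda\|\psi\|_1+\kappa\Gamma(h_*+\psi).$$
Integration by parts shows that the derivative of $\Gamma$ at $h_*$ in direction $\psi$ is $\int K\psi$. By strict concavity of $\sqrt{1-p^2}$, every $\psi\neq0$ with $h_*+\psi\in\Lambda$ satisfies
$$F(h_*+\psi)-F(h_*)<\int_0^1\big(\kappa K\psi-2\lambda|\psi|\big).$$
If $\lambda\ge\lambda^*$, the right side is at most zero, so $h_*$ is the only maximizer.

If $\lambda<\lambda^*$, there is an interval on which $\kappa|K|>2\lambda$. A small smooth bump on this interval, with the sign of $K$, increases $F$. So $h_*$ is not a maximizer. The maximizers form a compact set, which is therefore at positive $L^1$ distance from $h_*$.

Both claims now follow from Theorem 2 and the uniform law of large numbers. ∎

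## 5 Conclusions

For two attributes and nearly uninformative labels, as in (11), the gain of minimum relabeling over a constant classifier is governed by a single constant $\kappa$. The same constant gives the asymptotic number of unmatched points in up-right matching. In this regime the noise rewards each class boundary in proportion to $\int\sqrt{\rho\,|dx_1dx_2|}$. For uniform attributes this reward pulls the boundaries toward the line $x_1+x_2=1$, and Corollary 2 says how much signal is needed to resist it.

We have characterized $\kappa$ as a limit, but have not found its numerical value or a rate of convergence. The proof is specific to two attributes. It also leaves open whether the greedy relabeling algorithm attains the same second-order term as the optimal one.
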